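\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\def\mR{{\mathbb R}}\def\mE{{\mathbb E}}\def\mP{{\mathbb P}}
\def\p{{\bf p}}\def\g{{\bf g}}\def\x{{\bf x}}\def\e{{\bf e}}
\def\cE{{\mathcal E}}\def\cN{{\mathcal N}}\def\cP{{\mathcal P}}\def\cG{{\mathcal G}}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}
\newcommand{\topic}[1]{\medskip\noindent\underline{\textbf{\emph{#1}}:}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Exact large deviations of the Max-Cut semidefinite program\\ for Wigner matrices via random duality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}}\vspace*{0.1in}

The largest eigenvalue of a symmetric matrix $W$ is the maximum of $\tr(WX)$ over positive semidefinite $X$ of unit trace. Fixing every diagonal entry of $X$ at $1/n$ gives the Max-Cut \emph{semidefinite program} (SDP), whose value is not a function of the spectrum. We prove a \emph{large deviations principle} (LDP) at speed $n$ for this value when $W$ is a real Wigner matrix whose entries have a uniformly bounded exponential moment. The rate function is a three-parameter optimization of a one-dimensional Gaussian integral and does not depend on the entry distribution. At a small distance $\epsilon$ above the typical value it is asymptotic to $\frac23(2\epsilon)^{3/4}$, so it is not convex. Conditionally on an upper deviation, the optimal matrix has exactly one eigenvalue of order one. The upper bound comes from partially lifted \emph{random duality theory} (RDT) and a new Schur convexity inequality. A Kac--Rice argument shows that the bound is exact.

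\vspace*{0.2in}\noindent{\bf Index Terms: Wigner matrix; Semidefinite program; LDP; Random duality theory}.

\section{Introduction}

Let $W$ be an $n\times n$ Wigner matrix, scaled so that its limiting spectrum is $[-2,2]$. Three basic optimization problems are attached to it:
\begin{equation}\label{eq:three}
\max_{\x\in\{\pm1\}^n}\frac{\x^TW\x}{n}\ \le\ \xi(W)\triangleq\max_{X\succeq0,\ X_{ii}=1/n}\tr(WX)\ \le\ \lambda_{\max}(W).
\end{equation}
The first is the ground state energy of the Sherrington--Kirkpatrick (SK) model, and the last is the spectral edge. For Gaussian $W$, the upper large deviations of both are known. The middle one is the Goemans--Williamson relaxation \cite{GW}. It is also the ground state energy of the infinite-component vector spin glass, and a standard test statistic for community detection \cite{MS}. This paper determines its large deviations.

Our starting point is Stojnic's paper \cite{Sto26}. It bounds the tails of the Wishart and Wigner edges by a Gaussian comparison of exponential moments, and finds numerically that the bounds equal the known rates. The argument never uses the joint law of the eigenvalues. This raises the question of whether it can produce a provably exact rate function for a quantity that the eigenvalues do not determine.

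\subsection{Relevant prior work}

\topic{Spectral edges} The LDP for $\lambda_{\max}$ of the Gaussian orthogonal ensemble (GOE) is due to \cite{BDG} (see also \cite{MV}). Its rate $\frac12\int_2^u\sqrt{t^2-4}\,dt$ is asymptotic to $\frac23\epsilon^{3/2}$ at $u=2+\epsilon$. The same rate holds for sharp sub-Gaussian entries \cite{GH}. Other sub-Gaussian entries can change the rate \cite{AGH}, and heavier tails change the speed \cite{Aug}. Deformed matrices and polynomials in Gaussian matrices are treated in \cite{McK,GHR}.

\topic{Ground states} Upper deviations of spin glass ground states were determined for spherical models in \cite{HS} and for Ising models in \cite{CGKLM}. In the latter work the rate is the Legendre transform of a Parisi-type formula, and is therefore convex.

\topic{Random SDPs} Montanari and Sen \cite{MS} proved that $\xi(W)\to2$ for the GOE. Planted versions were analyzed by the cavity method in \cite{JMR}. The optimizer was predicted to have rank of order $n^{2/5}$ in \cite{Has,AM}; see \cite{BN,Rank} for recent rigorous work on the rank and \cite{AB} for predictions on typical fluctuations. We are not aware of an earlier LDP for $\xi(W)$. The inequalities (\ref{eq:three}) only place its rate at $2+\epsilon$ between order $\epsilon^{3/2}$ and order one.

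\topic{Methods} Partial lifting \cite{Sto13,Sto26} applies the Slepian--Gordon comparison \cite{Gor} to exponentials. We use it with the self-overlap constrained, as is customary for vector spins \cite{Pan}, after a rank reduction taken from \cite{BOV,MS}. Our lower bound is a Kac--Rice computation of the kind used to count critical points in \cite{ABC,FMM,AMS}. The one-site problem (\ref{eq:psi1}) below is closely related to the one in the cavity equations of \cite{JMR}.

\subsection{Our contributions}

For the GOE we prove the LDP for $\xi(W)$ with an explicit rate function (Theorem \ref{thm:main}). The proof has three steps. Partially lifted RDT gives one bound for each possible spectrum of $X$ (Section \ref{sec:rdt}). A Schur convexity inequality shows that it suffices to consider spectra with a single macroscopic eigenvalue (Section \ref{sec:merge}). Finally, the optimality conditions of the resulting formula make a certain gradient map injective, which turns a Kac--Rice first moment into a matching \emph{lower} bound on a probability (Section \ref{sec:lower}).

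In Section \ref{sec:comp} we show that the exponent $3/2$ of the spectral edge becomes $3/4$, and that an upper deviation forces the optimizer to have exactly one macroscopic eigenvalue. In Section \ref{sec:wig} we extend the LDP and the description of the optimizer to all real Wigner matrices with a uniformly bounded exponential moment. No such universality holds for $\lambda_{\max}$.

\section{SDP large deviations for GOE matrices}

In this section $W$ is a GOE matrix: it is symmetric, and its entries on and above the diagonal are independent centered Gaussians of variance $2/n$ and $1/n$, respectively. Thus $\mE\tr(WA)\tr(WB)=\frac2n\tr(AB)$ for symmetric $A,B$. We write $\cE_n=\{X\succeq0: X_{ii}=1/n\}$, and $\|\cdot\|$ denotes the Euclidean or operator norm. ``With high probability'' means with probability tending to one.

\begin{theorem}\label{thm:main}
Let $g$ be standard normal. For $0<p\le1$ and $c,\theta\ge0$ set
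\begin{eqnarray}
\psi_{p,c}(g)&=&\max_{|v|\le1}\Big\{2\sqrt p\,gv+2\sqrt{(1-p)(1-v^2)}-cp\,(v^2-p)\Big\},\label{eq:psi1}\\
\phi(\theta,c,p)&=&-\theta^2p^2+\log\mE e^{\theta\psi_{p,c}(g)}.\nonumber
\end{eqnarray}
For $u>2$ set
\begin{equation}\label{eq:rate}
S_u(p)=\max_{\theta\ge0,\ 0\le c\le2\theta}\{\theta u-\phi(\theta,c,p)\},\qquad \zeta(u)=\min_{0<p\le1}S_u(p).
\end{equation}
If $W$ is a GOE matrix, then
\begin{equation}\label{eq:main}
\lim_{n\to\infty}\frac1n\log\mP(\xi(W)\ge u)=-\zeta(u),\qquad u>2.
\end{equation}
For each $u<2$ there is $c_u>0$ such that $\mP(\xi(W)\le u)\le e^{-c_un^2}$ for large $n$. Consequently, $\xi(W)$ satisfies the LDP at speed $n$ with good rate function $\zeta$, extended by $\zeta(2)=0$ and $\zeta=\infty$ on $(-\infty,2)$.
\end{theorem}

The proof uses a vector version of these functions. Let $\p=(p_1,\dots,p_k)\ne0$ have nonnegative entries with $p_0\triangleq1-\sum_{a\geq 1}p_a\ge0$, and let $\g\in\mR^k$ be standard normal. Set
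\begin{equation}\label{eq:psik}
\psi_{\p,c}(\g)=\max_{\|v\|\le1}\Big\{2\sum_{a=1}^k\sqrt{p_a}\,g_av_a+2\sqrt{p_0(1-\|v\|^2)}-c\sum_{a=1}^kp_a(v_a^2-p_a)\Big\}.
\end{equation}
Put $\phi(\theta,c,\p)=-\theta^2\|\p\|^2+\log\mE e^{\theta\psi_{\p,c}(\g)}$ and define $S_u(\p)$ as in (\ref{eq:rate}), now allowing $u\ge2$. The $p_a$ will be the macroscopic eigenvalues of $X$, and $p_0$ the trace carried by the others.

The right side of (\ref{eq:psik}) is a concave maximization over the unit ball of $\mR^{k+1}$. Lagrange duality gives
\begin{equation}\label{eq:dual}
\psi_{\p,c}(\g)=c\|\p\|^2+\inf_{r>0}h(r),\qquad h(r)=r+\frac{p_0}r+\sum_{a=1}^k\frac{p_ag_a^2}{r+cp_a}.
\end{equation}
If $p_0>0$, the minimizer $r$ is unique, and the maximizer satisfies $v_a=\sqrt{p_a}g_a/(r+cp_a)$ and $1-\|v\|^2=p_0/r^2$. Choosing $v_a=\sqrt{p_a}$ in (\ref{eq:psik}), and $r=1$ in (\ref{eq:dual}), we obtain
\begin{equation}\label{eq:crude}
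\phi(\theta,c,\p)\ge\theta^2\|\p\|^2+2\theta p_0,\qquad \phi(\theta,2\theta,\p)\le\theta^2\|\p\|^2+2\theta,\qquad S_u(\p)\ge\frac{(u-2)^2}{4\|\p\|^2}.
\end{equation}
Only $\theta\le u/\|\p\|^2$ therefore matters in $S_u(\p)$. So the maximum is attained, and $S_u(\p)$ is continuous in $(u,\p)$. For $u>2$ every maximizer has $\theta>0$, and $S_u(\p)\to\infty$ as $\p\to0$. Hence the minimum in (\ref{eq:rate}) is attained, and on $(2,\infty)$ the function $\zeta$ is positive, continuous, strictly increasing and unbounded. Given these properties, the LDP follows from the two tail statements of the theorem.

\subsection{Upper bound via partially lifted RDT}\label{sec:rdt}

We first discretize $\cE_n$. Let $T(W)=\frac1n\max\sum_{i,j}W_{ij}\,x_i\cdot y_j$, where $x_i,y_j$ range over the unit ball of a Hilbert space. Grothendieck's inequality gives $T(W)\le\frac2n\max_{s,t\in\{\pm1\}^n}s^TWt$. Since $\mE e^{s^TWt}\le e^{O(n)}$, a union bound gives a constant $C_0$ with
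\begin{equation}\label{eq:tight}
\mP(T(W)\ge L)\le e^{n(C_0-L/2)}\qquad\text{for all }L.
\end{equation}

\begin{lemma}\label{lem:net}
For each $\epsilon>0$ there are constants $K,C$ and deterministic sets $\cN_\epsilon\subset\cE_n$, consisting of at most $C^n$ matrices of rank at most $K$, with the following property. For every symmetric $W$ and every optimizer $X$ of $\xi(W)$, some $X'\in\cN_\epsilon$ satisfies
$$\tr(WX')\ge\xi(W)-\epsilon T(W),\qquad\|X-X'\|_F\le\epsilon.$$
\end{lemma}

\begin{proof}
We follow \cite{BOV,MS}. Write $nX_{ij}=x_i\cdot x_j$ with unit vectors $x_i\in\mR^n$. Let $\Pi$ be $K\times n$ with independent centered Gaussian entries of variance $1/K$. Put $y_i=\Pi x_i$, $\sigma_i=y_i/\|y_i\|$, $X'_{ij}=\sigma_i\cdot\sigma_j/n$ and $a=\mE\|y_1\|$. Since $\mE\,\sigma_i\cdot y_j=a\,x_i\cdot x_j$,
$$\mE\,\sigma_i\cdot\sigma_j=a^2x_i\cdot x_j+\mE(\sigma_i-ay_i)\cdot(\sigma_j-ay_j).$$
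The last term is a Gram matrix of vectors of squared length $1-a^2\le2/K$. So the nonnegative variable $\xi(W)-\tr(WX')$ has mean at most $4T(W)/K$. Also $\mE\|X-X'\|_F^2\to0$ as $K\to\infty$, uniformly in $n$ and $X$, by the law of large numbers. For large $K$, Markov's inequality gives a realization that satisfies both claims with $\epsilon/2$. Now move each $\sigma_i$ to a fixed $\epsilon/4$-net of the unit sphere of $\mR^K$. This changes $\tr(WX')$ by at most $\epsilon T(W)/2$, and $X'$ by at most $\epsilon/2$ in Frobenius norm.
\end{proof}

\begin{lemma}\label{lem:rdt}
Fix $u>2$, constants $K,C$, and a compact set $\cP$ of probability vectors in $\mR^K$. Let $\cN\subset\cE_n$ consist of at most $C^n$ matrices of rank at most $K$, whose vectors of $K$ largest eigenvalues lie in $\cP$. Then
$$\limsup_{n\to\infty}\frac1n\log\mP\Big(\max_{X\in\cN}\tr(WX)\ge u\Big)\le-\min_{\p\in\cP}S_u(\p).$$
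\end{lemma}

\begin{proof}
Fix $\p\in\cP$, a maximizer $(\theta,c)$ for $S_u(\p)$, and $0<\delta<1/\theta$. Consider only those $X\in\cN$ whose eigenvalue vector ${\bf q}$ satisfies $\|{\bf q}-\p\|\le\delta$. Write $X=VV^T/n$ with $V\in\mR^{n\times K}$ and $V^TV=n\diag({\bf q})$. The rows of $V$ are unit vectors. With further independent standard normals $g_0,g_{ia}$, define
$$\cG(X)=n\tr(WX)+\sqrt{2n}\,\|\p\|g_0,\qquad \cG_u(X)=2\sum_{i,a}\sqrt{p_a}\,g_{ia}V_{ia}.$$
Then
$$\mE\cG(X)\cG(X')-\mE\cG_u(X)\cG_u(X')=2n\big\|V^TV'/n-\diag(\p)\big\|_F^2.$$
This is nonnegative, and at most $2n\delta^2$ when $X=X'$.

The function $F(x)=(\sum_Xe^{x_X/\delta})^{\theta\delta}$ has nonpositive mixed second derivatives. Its pure second derivatives are nonnegative and sum to at most $\theta F/\delta$. Gaussian integration by parts therefore gives
$$\frac d{dt}\log\mE F(\sqrt t\,\cG+\sqrt{1-t}\,\cG_u)\le n\theta\delta.$$
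Since $e^{\theta\max x}\le F(x)\le C^{n\theta\delta}e^{\theta\max x}$, we find
$$e^{n\theta^2\|\p\|^2}\,\mE e^{n\theta\max\tr(WX)}\le e^{n\theta\delta(1+\log C)}\,\mE e^{\theta\max\cG_u}.$$
By (\ref{eq:psik}), $\max\cG_u\le\sum_i\psi_{\p,c}(g_{i1},\dots,g_{iK})+nc\delta$. Markov's inequality now bounds the probability for these $X$ by $\exp(-nS_u(\p)+n\theta\delta(1+c+\log C))$. Choose $\delta=\delta(\p)$ to make the error as small as desired, and cover $\cP$ by finitely many of the resulting balls.
\end{proof}

\subsection{Reduction to a single eigenvalue}\label{sec:merge}

Lemma \ref{lem:rdt} involves spectra of unbounded length. The next theorem reduces them to one number.

\begin{theorem}\label{thm:merge}
Let $\theta>0$ and $0\le c\le2\theta$. Replacing two positive coordinates $(p_1,p_2)$ of $\p$ by $(\sqrt{p_1^2+p_2^2},0)$ strictly increases $\phi(\theta,c,\p)$. For $u>2$ it strictly decreases $S_u(\p)$. In particular, $S_u(\p)\ge S_u(\|\p\|)\ge\zeta(u)$.
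\end{theorem}

The proof rests on the following inequality for a fixed function $h$.

\begin{lemma}\label{lem:key}
Let $\theta>0$ and $0\le c\le2\theta$. Let $h(r)=r+\sum_{l=0}^ka_l/(r+M_l)$, where $a_l,M_l\ge0$, $a_0>0$ and $M_0=0$, and let $r_0>0$ be its minimizer. For $p>0$ and $x\ge0$, let $r$ minimize $h(r)+x/(r+cp)$ over $r>0$, with minimal value $h(r_0)+\Delta$. Define
$$N(p)=\int_0^\infty e^{\theta\Delta}\frac{r}{(r+cp)^2}\,\frac{e^{-x/2p}}{2p}\,dx.$$
Then $(N(p)-1/r_0)/p$ is strictly increasing in $p$.
\end{lemma}

\begin{proof}
Divide $r,M_l$ by $r_0$, divide $a_l,x,p$ by $r_0^2$, and multiply $\theta,c$ by $r_0$. This reduces the claim to $r_0=1$, where we must show $pN'-N+1>0$.

\emph{Step 1: a variable that does not depend on $p$.} The minimizer satisfies $x=(r+cp)^2h'(r)$. Put $y=r^2h'(r)$, an increasing bijection from $r\in[1,\infty)$ to $[0,\infty)$. The derivative
$$\frac{dy}{d(r^2)}=1-\sum_l\frac{a_lM_l}{(r+M_l)^3}$$
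is positive and nondecreasing, so $r^2$ is a concave function of $y$. Regard $w=1/r$ as a function of $y$, and put
$$z=1-w,\qquad \eta=-\frac{2y}w\frac{dw}{dy},\qquad\Delta_0=h(r)-h(1)+yw=\int_0^yw(y')\,dy',\qquad\kappa_0=\frac{1+w}2 .$$
Comparing $r^2$ with its chord on $[0,y]$ gives
\begin{equation}\label{eq:chord}
0\le\eta\le1-w^2=2z-z^2,\qquad \Delta_0\le yw/\kappa_0 .
\end{equation}
Next put
$$s=\frac y{2p},\quad\mu=cpw,\quad m=\frac\mu{1+\mu},\quad j=1-\eta m,\quad B=\Big(\theta-\frac c2\Big)yw\ge0,\quad Y=\theta\Delta_0-2\mu s+\mu B.$$
Note that $\mu s=cyw/2$ and $\theta yw=B+\mu s$. We have $x=y(1+\mu)^2$, $dx/dy=(1+\mu)^2j$ and $\Delta=\Delta_0+yw\mu$. Hence $\theta\Delta-x/2p=Y-s$ and
$$N(p)=\int_0^\infty e^{Y-s}\,w\,j\,\frac{dy}{2p}.$$

\emph{Step 2: differentiation.} At fixed $y$ we have $p\,\partial_pY=\mu B$ and $p\,\partial_pm=m(1-m)$. Thus
\begin{equation}\label{eq:d1}
pN'-N=\int_0^\infty e^{Y-s}w\,\big\{j(s-2+\mu B)-\eta m(1-m)\big\}\,ds.
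\end{equation}
At fixed $p$ we have $s\partial_sY=B+(1-\eta)\mu(B-s)$, $s\partial_sw=-\eta w/2$ and $s\partial_sm=-\eta m(1-m)/2$. The function $se^{Y-s}w(1-mz)$ vanishes at $s=0$, and also at infinity because $\Delta=O(\sqrt x)$. Integrating its derivative gives
\begin{equation}\label{eq:d2}
0=\int_0^\infty e^{Y-s}w\Big\{(1-mz)\Big[B+(1-\eta)\mu(B-s)+1-s-\frac\eta2\Big]+\frac{\eta m}2\big(z(1-m)-w\big)\Big\}ds.
\end{equation}
Add (\ref{eq:d1}), (\ref{eq:d2}) and $1=\int e^{-s}ds$. The identities $1+(1-\eta)\mu=j(1+\mu)$ and $(1-mz)(1+\mu)=1+\mu w$ give $pN'-N+1=\int_0^\infty e^{Y-s}w\,\Psi\,ds$, where
$$\Psi=\frac{e^{-Y}}w+j\big[(1+2\mu\kappa_0)B-\mu ws\big]-R,\qquad R=j(1+mz)+\eta(1-m)\Big(\frac12+m-\frac32mz\Big).$$

\emph{Step 3: $\Psi>0$ for $s>0$.} Let $\kappa_1=\kappa_0+mz/4$. Since $\kappa_0\ge1/2$, we have $m(1/\kappa_0+\mu)\le2\mu$, and therefore $\kappa_1(1/\kappa_0+\mu)\le1+2\mu\kappa_0$. By (\ref{eq:chord}), $Y\le(B-\mu ws)/\kappa_0+\mu B$. Since $B\ge0$ and $\kappa_1\ge\kappa_0$, it follows that
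$$\kappa_1Y\le(1+2\mu\kappa_0)B-\mu ws.$$
Let $F(\kappa)=\kappa(1-\log(\kappa w))$. The inequality $e^t\ge1+t$ gives $e^{-Y}/w+\kappa Y\ge F(\kappa)$ for every $\kappa>0$. Hence $\Psi\ge F(j\kappa_1)-R$. Using $-\log j\ge\eta m$, $j\ge1-m$ and $\kappa_1\ge1-z/2$, we get
$$F(j\kappa_1)\ge jF(\kappa_1)+(1-m)(1-z/2)\eta m.$$
By (\ref{eq:chord}) we also have $\frac12-mz\le\frac j2$. Therefore
$$\Psi\ge j\big(F(\kappa_1)-1-mz\big)-\eta(1-m)\Big(\frac12-mz\Big)\ge j\Big[F(\kappa_1)-(1-m)\Big(1+z-\frac{z^2}2\Big)-m(1+z)\Big].$$
Now $F$ is concave and $\kappa_1=(1-m)(1-z/2)+m(1-z/4)$. For $0<z<1$ and $0\le d<1$ we have $F(1-d)>(1-d)(1+d+z+z^2/2)$. In particular,
$$F(1-\tfrac z2)>1+z-\tfrac{z^2}4-\tfrac{z^3}4\ge1+z-\tfrac{z^2}2,\qquad F(1-\tfrac z4)>1+z+\tfrac{3z^2}{16}-\tfrac{z^3}8\ge1+z.$$
So $\Psi>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:merge}]
Let $Z(\p)=\mE e^{\theta\psi_{\p,c}(\g)}$, and let $r_0$ minimize the random function $h$ in (\ref{eq:dual}). If $p_0,p_a>0$, the envelope theorem gives
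$$\partial_{p_a}Z=\theta\,\mE\, e^{\theta\psi_{\p,c}}\Big[2cp_a-\frac1{r_0}+\frac{g_a^2r_0}{(r_0+cp_a)^2}\Big].$$
The size-biased $\chi_1^2$ law is $\chi^2_3$. That is, $\mE g_a^2f(g_a^2)=\mE f(g_a^2+\chi_2^2)$ with an independent $\chi_2^2$. This substitution adds $x/(r+cp_a)$ to $h$, where $x$ is exponential with mean $2p_a$. Hence
$$\frac{\partial Z}{\partial(p_a^2)}=\frac\theta2\,\mE\,e^{\theta\psi_{\p,c}}\Big[2c+\frac{N(p_a)-1/r_0}{p_a}\Big],$$
where the random function $N$ is \emph{the same for every $a$}.

Assume $p_1\ge p_2$, and increase $p_1^2$ while keeping $p_1^2+p_2^2$ fixed. In the interior of this path $p_0>0$ and $p_1>p_2$, so $Z$ strictly increases by Lemma \ref{lem:key}. Since $Z$ is continuous and $\|\p\|$ is constant, the first claim follows. For the second, use a maximizer $(\theta,c)$ for the merged vector as a test point in $S_u(\p)$.
\end{proof}

Lemmas \ref{lem:net} and \ref{lem:rdt}, Theorem \ref{thm:merge} and (\ref{eq:tight}) give, whenever $u-\epsilon L>2$,
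$$\limsup_{n\to\infty}\frac1n\log\mP(\xi(W)\ge u)\le-\min\{\zeta(u-\epsilon L),\,L/2-C_0\}.$$
Letting $\epsilon\to0$ and then $L\to\infty$ proves the upper bound in (\ref{eq:main}).

\subsection{Matching lower bound}\label{sec:lower}

\subsubsection{Optimal RDT parameters}

Let $k=1$, $0<p<1$, $q=1-p$ and $M=cp$. The optimizers $v=v(g)$ in (\ref{eq:psi1}) and $r$ in (\ref{eq:dual}) satisfy
\begin{equation}\label{eq:site}
r=\sqrt{\frac q{1-v^2}},\qquad\sqrt p\,g=(r+M)v,\qquad q\le r^2\le q+pg^2 .
\end{equation}
So $g\mapsto v$ is a diffeomorphism from $\mR$ to $(-1,1)$, with
$$\frac{dv}{dg}=\sqrt p\,\chi,\qquad\chi\triangleq\Big(M+\frac r{1-v^2}\Big)^{-1}\le\frac1r .$$
Let $\nu$ be the standard normal law tilted by $e^{\theta\psi_{p,c}}$, and let ${\rm KL}(\nu)$ be its relative entropy with respect to the standard normal law. Since $\psi_{p,c}$ is Lipschitz, $\nu$ has all moments. Put $\gamma=\mE_\nu r^{-1}$ and $\Gamma=\mE_\nu\chi<\gamma$. As $\psi_{p,c}'=2\sqrt p\,v$, integration by parts gives
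\begin{equation}\label{eq:stein}
\mE_\nu gv=\sqrt p\,(\Gamma+2\theta\,\mE_\nu v^2).
\end{equation}

\begin{lemma}\label{lem:kkt}
Let $u>2$. Every minimizer $p$ in (\ref{eq:rate}) lies in $(0,1)$ and admits a maximizer $(\theta,c)$ for which
$$\mE_\nu v^2=p,\quad\mE_\nu r^{-2}=1,\quad M+\Gamma\ge\gamma,\quad u=2p\Gamma+2\theta p^2+2q\gamma,\quad S_u(p)={\rm KL}(\nu)-\theta^2p^2.$$
\end{lemma}

\begin{proof}
Call $p\in(0,1)$ a \emph{left minimum} if $S_u(p')\ge S_u(p)$ for all $p'<p$ close to $p$. We prove the five relations at any left minimum. Take maximizers $(\theta',c')$ at points $p'\uparrow p$. They satisfy $\phi(\theta',c',p')\le\phi(\theta',c',p)$. By the mean value theorem and compactness, some maximizer $(\theta,c)$ at $p$ has $\partial_p\phi\ge0$. From (\ref{eq:psi1}) and (\ref{eq:stein}),
$$\partial_c\phi=\theta p\,(p-\mE_\nu v^2),\qquad\partial_p\phi=\theta\big[M+\Gamma-\gamma+(2\theta-c)(\mE_\nu v^2-p)\big].$$

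Suppose $c=2\theta$. Then $\partial_c\phi\le0$, so $\mE_\nu v^2\ge p$ and $\mE_\nu r^{-2}\le1$. Hence $\gamma\le1\le\mE_\nu r$. Equations (\ref{eq:site}) and (\ref{eq:stein}) give $\mE_\nu rv^2=p\Gamma<p$. But $r$ increases with $v^2$, so $\mE_\nu rv^2\ge\mE_\nu r\,\mE_\nu v^2\ge p$. This is a contradiction.

Thus $c<2\theta$, so $\partial_c\phi\ge0$ and $\mE_\nu v^2\le p$. Now $\partial_p\phi\ge0$ gives $M\ge\gamma-\Gamma>0$. So $(\theta,c)$ is an interior maximizer. The equation $\partial_c\phi=0$ gives the first two relations. The equation $u=\partial_\theta\phi=\mE_\nu\psi_{p,c}-2\theta p^2$ gives the last two, because $\mE_\nu\psi_{p,c}=2p(\Gamma+2\theta p)+2q\gamma$ and ${\rm KL}(\nu)=\theta\mE_\nu\psi_{p,c}-\phi-\theta^2p^2$.

It remains to exclude $p=1$. For $p$ near $1$, the maximizers $(\theta,c)$ are bounded and $0\le\psi_{p,c}\le2+2|g|+c$. So $\mE_\nu r^{-2}\ge{\rm const}\cdot\mE(q+g^2)^{-1}$, which diverges as $q\to0$. Hence there is no left minimum near $1$. It follows that $S_u$ is strictly increasing there.
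\end{proof}

\subsubsection{A deformed GOE matrix at its edge}

We recall Pastur's theorem \cite{Pas}. Let $d_1,\dots,d_n$ be independent copies of a real variable $d$, independent of $W$. Let $D=\diag(d_i)$ and $G=(D+z-W)^{-1}$ with $\im z>0$. Then $\frac1n\tr G$ converges in probability to the unique solution $m$ with $\im m<0$ of $m=\mE(d+z-m)^{-1}$. Moreover, in probability,
\begin{equation}\label{eq:pastur}
\frac1n\sum_i\big|G_{ii}-(d_i+z-m)^{-1}\big|^2\to0 .
\end{equation}
Indeed, by the Schur complement formula, $1/G_{ii}-d_i-z+\frac1n\tr G\to0$ in $L^2$, uniformly in $i$.

\begin{lemma}\label{lem:goe}
Suppose $d$ is bounded below by a positive constant, $\mE d^2<\infty$ and $\mE d^{-2}\le1$. Put $m_0=\mE d^{-1}$ and fix $\epsilon>0$. The following hold with high probability.
\begin{enumerate}
\item[(i)] $D+m_0+\epsilon-W\succeq\frac\epsilon2I$.
\item[(ii)] $\frac1n\log\det(D+m_0+\epsilon-W)\ge\mE\log d+\frac12m_0^2-\epsilon$.
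\item[(iii)] If $\mE d^{-2}=1$, there is $Z\succeq0$ with $Z_{ii}=d_i^{-2}/n$, $\|Z\|\le C/n$ and $\tr(WZ)\ge2m_0-\epsilon$. Here $C$ depends only on $\epsilon$ and the law of $d$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Compare $\x^TW\x$ with $2\g^T\x/\sqrt n$ on the unit sphere. Given $D$, the Sudakov--Fernique inequality yields
$$\mE\lambda_{\max}(W-D)\le\mE\max_{\x\in\mR^n}\big(2\g^T\x/\sqrt n-\x^TD\x\big)=\frac1n\sum_id_i^{-1}.$$
The claim follows from Gaussian concentration and the law of large numbers.

(ii) Put $m(\omega)=\mE(d+\omega)^{-1}$. If ${\rm Re}\,\omega\ge0$ and $\im\omega>0$, then $z=\omega+m(\omega)$ has imaginary part $(1-\mE|d+\omega|^{-2})\im\omega>0$. So $m(\omega)$ is the solution in Pastur's theorem at this $z$.

Let $\sigma$ be the limiting spectral law of $D+m_0-W$. It is supported on $[0,\infty)$ by (i), and has a finite mean by Weyl's inequality. The map $t(\omega)=\omega+m(\omega)-m_0$ is an increasing bijection of $(0,\infty)$. By continuity, $\int(\lambda+t(\omega))^{-1}d\sigma(\lambda)=m(\omega)$ for real $\omega>0$. Consequently
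$$\int\log(\lambda+t(\omega))\,d\sigma(\lambda)=\mE\log(d+\omega)+\tfrac12m(\omega)^2,$$
since the two sides have the same derivative and both equal $\log\omega+o(1)$ at infinity. Letting $\omega\downarrow0$ and using monotonicity gives $\int\log(\lambda+\epsilon)d\sigma\ge\mE\log d+m_0^2/2$. Weak convergence and (i) finish the proof.

(iii) Take $\omega={\rm i}\tau$ with $\tau>0$, and $Z_0=-\im G/(n\tau)\succeq0$. Then $\|Z_0\|\le1/(n\tau\im z)$. By (\ref{eq:pastur}), $n(Z_0)_{ii}-(d_i^2+\tau^2)^{-1}\to0$ in mean square over $i$. Since $WG=(D+z)G-I$, we also get $\frac1n\tr(WG)\to m(\omega)^2$. Thus
$$\tr(WZ_0)\to2\,\mE\frac d{d^2+\tau^2}\ \mE\frac1{d^2+\tau^2},$$
which exceeds $2m_0-\epsilon$ for small $\tau$.

To correct the diagonal, let $U$ be diagonal with $U_{ii}=\min\{1,(nd_i^2(Z_0)_{ii})^{-1/2}\}$. Then
$$\|(I-U)Z_0^{1/2}\|_F^2\le\sum_i\big((Z_0)_{ii}-d_i^{-2}/n\big)_+\to0,$$
so $\tr(WUZ_0U)-\tr(WZ_0)\to0$. Add a nonnegative diagonal matrix to $UZ_0U$ to reach the required diagonal. This changes the objective by $O(\max_i|W_{ii}|)=o(1)$.
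\end{proof}

Taking $d\equiv1$ in (iii) proves the lower tail statement of Theorem \ref{thm:main}. Indeed, $\xi(W)$ dominates $\max\{\tr(WX):X\in\cE_n,\ \|X\|\le C/n\}$. This is the maximum of a Gaussian process with variances at most $2C/n^2$, and its median is at least $2-\epsilon$ for large $n$. Gaussian concentration gives the claim.

\subsubsection{Kac--Rice lower bound}

Fix $u>2$, parameters as in Lemma \ref{lem:kkt}, and $\epsilon\in(0,1)$. View $r$ and $\chi$ as functions of $v$, and put $\lambda(v)=r(v)+M+\Gamma$. Then
\begin{equation}\label{eq:lam}
\lambda\ge r+\gamma,\qquad\lambda(v)v=\sqrt p\,g+\Gamma v,\qquad(\lambda(v)v)'=\chi^{-1}+\Gamma\ge\lambda .
\end{equation}
For $\x\in(-1,1)^n$ define
$$\Lambda_\x=\diag(\lambda(x_i)+\epsilon),\qquad Q_\x=\Lambda_\x-W,\qquad b(\x)=Q_\x\x .$$
The Jacobian matrix of $b$ is $J_\x=\diag(\chi(x_i)^{-1})+\Gamma+\epsilon-W\succeq Q_\x$.

\emph{Step 1: injectivity.} The map $b$ is injective on the open set $\{\x:Q_\x\succ0\}$. Indeed, if $b(\x)=b(\x')$, then
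$$(\x-\x')^T(Q_\x+Q_{\x'})(\x-\x')=-\sum_i\big(\lambda(x_i)-\lambda(x_i')\big)\big(x_i^2-x_i'^2\big)\le0,$$
because $\lambda$ increases with $v^2$. Let $B_\rho$ be the centered ball of radius $\rho$ in $\mR^n$. For every event $E$ and $\rho>0$, the change of variables formula and Tonelli's theorem give
\begin{equation}\label{eq:kr}
\vol(B_\rho)\,\mP(E)\ge\int_{(-1,1)^n}\mE\big[{\bf1}_E\,{\bf1}\{Q_\x\succ0,\ \|b(\x)\|\le\rho\}\det J_\x\big]\,d\x .
\end{equation}
We apply this with $E=\{\xi(W)\ge u-3\epsilon\}$.

\emph{Step 2: the block orthogonal to $\x$.} Put $\e=\x/\|\x\|$ and $P=I-\e\e^T$. Write
$$W=PWP+\alpha\,\e\e^T+\beta\e^T+\e\beta^T .$$
Here $\alpha$ is centered Gaussian with variance $2/n$, the vector $\beta\in\e^\perp$ is centered Gaussian with covariance $P/n$, and $\alpha,\beta,PWP$ are independent. Let $H_\x$ be the event, determined by $PWP$, that
\begin{enumerate}
\item[(a)] the compression of $Q_\x$ to $\e^\perp$ is $\succeq\frac\epsilon2I$;
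\item[(b)] the compression of $J_\x$ to $\e^\perp$ has determinant at least $\exp\big(n(-\mE_\nu\log\chi+\frac12\Gamma^2-2\epsilon)\big)$;
\item[(c)] some $Z\succeq0$ has $Z_{ii}=(1-x_i^2)/n$, $\|Z\|\le C/n$ and $\tr(PWPZ)\ge2q\gamma-2\epsilon$.
\end{enumerate}
Let $x_i=v(g_i)$, with $g_i$ independent of law $\nu$ and independent of $W$. Then $H_\x$ holds with high probability. For (a) and (c), apply Lemma \ref{lem:goe} with $d=r$. Here we use (\ref{eq:lam}), the relation $1-v^2=q/r^2$, and the fact that $W-PWP$ has rank at most two and bounded norm. For (b), apply the lemma with $d=1/\chi$. Compression to $\e^\perp$ divides the determinant by at most $\|J_\x\|$, which is at most $n$ with high probability.

Put $\ell=\Gamma+2\theta p$, so that $\mE_\nu gv=\sqrt p\,\ell$. By (\ref{eq:lam}) and the law of large numbers, there are sets $\mathcal T_n\subset(-1,1)^n$ of probability tending to one on which $\mP(H_\x)\ge\frac12$ and, uniformly,
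$$\frac{\|\x\|^2}n=p+o(1),\qquad\e^T\Lambda_\x\e=\ell+\Gamma+\epsilon+o(1),\qquad\|\Lambda_\x\e\|^2=\mE_\nu g^2+2\Gamma\ell+\Gamma^2+O(\epsilon)+o(1).$$
The law of large numbers for the log-density of $v$ also shows that $\frac1n\log\vol(\mathcal T_n)$ is asymptotically at least the differential entropy of $v$. That is,
\begin{equation}\label{eq:vol}
\frac1n\log\vol(\mathcal T_n)\ge\tfrac12\log(2\pi p)+\tfrac12\mE_\nu g^2-{\rm KL}(\nu)+\mE_\nu\log\chi-o(1).
\end{equation}

\emph{Step 3: the direction $\x$.} For $\x\in\mathcal T_n$, let $A_\x$ be the event
$$n^{-3}\le\e^T\Lambda_\x\e-\alpha\le2n^{-3},\qquad\|P\Lambda_\x\e-\beta\|\le n^{-2}.$$
It is independent of $H_\x$. On $A_\x$ we have $\|b(\x)\|\le\rho$, for a radius $\rho=(1+o(1))\sqrt{np}\,n^{-2}$ that does not depend on $\x$. The Gaussian density of $(\alpha,\beta)$ gives, uniformly on $\mathcal T_n$,
\begin{equation}\label{eq:dens}
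\frac1n\log\frac{\mP(A_\x)}{\vol(B_\rho)}=-\tfrac12\log(2\pi p)-\tfrac12\|\Lambda_\x\e\|^2+\tfrac14(\e^T\Lambda_\x\e)^2+o(1).
\end{equation}

Suppose $A_\x\cap H_\x$ holds and $n$ is large. The Schur complement of the $\e^\perp$ block of $Q_\x$ is at least $n^{-3}-2n^{-4}/\epsilon\ge n^{-3}/2$. So $Q_\x\succ0$. Since $J_\x\succeq Q_\x$, the determinant of $J_\x$ is at least $n^{-3}/2$ times the bound in (b). The matrix $X=\x\x^T/n+Z$ belongs to $\cE_n$. As $\alpha$ and $\|\beta\|$ are bounded,
$$\tr(WX)\ge p(\ell+\Gamma)+2q\gamma-2\epsilon-o(1)=u-2\epsilon-o(1),$$
by Lemma \ref{lem:kkt}. So $E$ holds.

\emph{Step 4: the exponent.} Insert (b), (\ref{eq:vol}) and (\ref{eq:dens}) into (\ref{eq:kr}). The terms $\log(2\pi p)$, $\mE_\nu g^2$, $\mE_\nu\log\chi$ and $\Gamma^2/2$ cancel, leaving
$$\liminf_{n\to\infty}\frac1n\log\mP(\xi(W)\ge u-3\epsilon)\ge-{\rm KL}(\nu)+\tfrac14(\ell-\Gamma)^2-O(\epsilon)=-\zeta(u)-O(\epsilon).$$
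The equality uses $\ell-\Gamma=2\theta p$ and Lemma \ref{lem:kkt}. Hence the lower limit at any level $u'<u$ is at least $-\zeta(u)$. Continuity of $\zeta$ gives the lower bound in (\ref{eq:main}) and completes the proof of Theorem \ref{thm:main}.\qed

\subsection{Comparison with the spectral edge}\label{sec:comp}

\subsubsection{The rate function}

\begin{theorem}\label{thm:asym}
As $\epsilon\downarrow0$,
$$\zeta(2+\epsilon)=(1+o(1))\,\tfrac23(2\epsilon)^{3/4},$$
and every minimizer in (\ref{eq:rate}) satisfies $p=(1+o(1))\sqrt{2\epsilon}$. In particular, $\zeta$ is not convex. As $u\to\infty$, $\zeta(u)=u^2/4-\log2+o(1)$.
\end{theorem}

\begin{proof}
Put $t=\theta p$, $M=cp\in[0,2t]$ and $\Xi(g)=h(1)-\inf h$. By (\ref{eq:dual}),
\begin{equation}\label{eq:exp}
\phi-2\theta=tM-t-t^2+\log\mE\exp\Big(\frac{tg^2}{1+M}-\theta\,\Xi(g)\Big).
\end{equation}
Without $\Xi$, the right side is $f(t,M)=tM-t-t^2-\frac12\log(1-\frac{2t}{1+M})$, read as $+\infty$ if $2t\ge1+M$. Its minimum over $M$ is attained at $1+M=t+\sqrt{1+t^2}$ and equals
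$$f(t)=2\int_0^t(\sqrt{1+s^2}-1)\,ds=\frac{t^3}3+O(t^5).$$
Up to normalization, $2t+f(t)$ is the lifted RDT exponent for $\lambda_{\max}$ in \cite{Sto26}.

We have $h'(1)=p(1-g^2/(1+M)^2)$, and $|r-1|\le p(1+g^2)$ by (\ref{eq:site}). Convexity of $h$ gives $0\le\Xi\le p^2(1+g^2)^2$. As $p,t\to0$ we have $h''\to2$ between $r$ and $1$, so $\Xi/p^2\to(g^2-1)^2/4$. By dominated convergence, uniformly in $M\in[0,2t]$,
\begin{equation}\label{eq:small}
\theta(2+\epsilon)-\phi=t\Big(\frac\epsilon p+(1+o(1))\frac p2\Big)-f(t,M)\qquad\text{as }p,t\to0 .
\end{equation}

For the upper bound take $p=\sqrt{2\epsilon}$. The maximizing $t$ tends to zero. Indeed, for $t\ge3$ the objective is at most $t\epsilon/p+2t-t^2<0$ by (\ref{eq:crude}). Along a sequence with $t\to t_0\in(0,3]$, its upper limit is at most $-f(t_0)<0$, by (\ref{eq:exp}) and Fatou's lemma. Since $\max_{t\ge0}(at-t^3/3)=\frac23a^{3/2}$, (\ref{eq:small}) gives $\zeta(2+\epsilon)\le(1+o(1))\frac23(2\epsilon)^{3/4}$.

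For the lower bound let $p$ be a minimizer. We have just seen that $S_{2+\epsilon}(p)\to0$, so $\epsilon/p\to0$ by (\ref{eq:crude}). Also $p\to0$. This is because $S_2\le S_{2+\epsilon}$ is continuous and positive on $(0,1]$, as $\partial_\theta\phi(0,0,p)=2\mE\sqrt{1-p+pg^2}<2$. Taking $t=(\epsilon/p+p/2)^{1/2}$ and the optimal $M$ in (\ref{eq:small}) gives
$$\zeta(2+\epsilon)\ge(1+o(1))\,\tfrac23\big(\epsilon/p+p/2\big)^{3/2}.$$
The inequality $\epsilon/p+p/2\ge\sqrt{2\epsilon}$ is asymptotically tight only if $p\sim\sqrt{2\epsilon}$. This proves the claims as $\epsilon\downarrow0$.

Now let $u\to\infty$. Since $\psi_{1,c}\ge2|g|$, we have $\phi(\theta,c,1)\ge\theta^2+\log(2\mP(g\le2\theta))$. Hence $\zeta(u)\le u^2/4-\log2+o(1)$. By (\ref{eq:crude}), a minimizer then has $q=1-p\le2/u$. Take $\theta=u/2$ and $c=0$, so that $\psi=2\sqrt{q+pg^2}$. If $pg^2\ge\theta$, then $\theta\psi\le2\theta\sqrt p|g|+q\sqrt\theta$. Otherwise $\theta\psi\le2\theta\sqrt{1+\theta}$. So $\mE e^{\theta\psi}\le(2+o(1))e^{2\theta^2p}$ and $\phi\le\theta^2+\log2+o(1)$. This gives the reverse inequality.
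\end{proof}

\begin{remark}
Theorem \ref{thm:asym} implies $\theta_*=\inf_{u>2}\zeta(u)/(u-2)>0$. By Varadhan's lemma, $\frac1n\log\mE e^{n\theta\xi(W)}\to2\theta$ for all $0\le\theta\le\theta_*$. A Chernoff bound applied to $\xi(W)$ itself therefore misses the rate near $2$. It is essential that Lemma \ref{lem:rdt} chooses $\theta$ after fixing the spectrum of $X$.
\end{remark}

\subsubsection{The optimizer}

The optimizer for $\lambda_{\max}$ has rank one. For the SDP, an upper deviation puts a positive fraction of the trace, but not all of it, on a single eigenvalue. Let $\mathcal M(u)$ be the set of minimizers in (\ref{eq:rate}). It is a compact subset of $(0,1)$ by (\ref{eq:crude}) and Lemma \ref{lem:kkt}. Let $\lambda_1(X)\ge\lambda_2(X)$ be the two largest eigenvalues of $X$.

\begin{theorem}\label{thm:cond}
Let $W$ be a GOE matrix, $u>2$ and $\delta>0$. There is $a>0$ such that, for large $n$ and conditionally on $\xi(W)\ge u$, with probability at least $1-e^{-an}$ every optimizer $X$ satisfies
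$$\dist(\lambda_1(X),\mathcal M(u))\le\delta,\qquad\lambda_2(X)\le\delta .$$
\end{theorem}

\begin{proof}
On $\cE_n$ we have $0\le\|X\|_F^2-\lambda_1(X)^2\le\lambda_2(X)$. So it suffices to exclude, for every small $\delta$, optimizers in
$$\mathcal B_{2\delta},\qquad\text{where}\quad\mathcal B_\delta=\{X:\lambda_2(X)\ge\delta\ \text{ or }\ \dist(\|X\|_F,\mathcal M(u))\ge\delta\}.$$
Let $\p$ be the decreasing spectrum of a matrix in $\mathcal B_\delta$. If $p_2\ge\delta$, merge $p_3,p_4,\dots$ into $p_1$. Otherwise merge all coordinates. For $u'>2$, Theorem \ref{thm:merge} gives
$$S_{u'}(\p)\ge\zeta_\delta(u')\triangleq\min\Big\{\min_{p_1\ge p_2\ge\delta,\ p_1+p_2\le1}S_{u'}(p_1,p_2),\ \inf_{p:\ \dist(p,\mathcal M(u))\ge\delta}S_{u'}(p)\Big\}.$$
The function $\zeta_\delta$ is continuous. By compactness and the strict inequality in Theorem \ref{thm:merge}, $\zeta_\delta(u)>\zeta(u)$.

Suppose $\xi(W)\ge u$, $T(W)\le L$, and some optimizer lies in $\mathcal B_{2\delta}$. For $\epsilon\le\delta$, Lemma \ref{lem:net} gives $X'\in\cN_\epsilon\cap\mathcal B_\delta$ with $\tr(WX')\ge u-\epsilon L$. By Lemma \ref{lem:rdt} and (\ref{eq:tight}), the event to be excluded therefore has exponential rate at least $\min\{\zeta_\delta(u-\epsilon L),L/2-C_0\}$. This exceeds $\zeta(u)$ if we choose $L$ large and then $\epsilon$ small. Dividing by $\mP(\xi(W)\ge u)$ and using (\ref{eq:main}) completes the proof.
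\end{proof}

\section{SDP large deviations for general Wigner matrices}\label{sec:wig}

Every entry of a feasible $X$ is at most $1/n$ in absolute value. This excludes the localized deviations that make the rate for $\lambda_{\max}$ depend on the entry distribution.

\begin{theorem}\label{thm:univ}
Let $W_{ij}=W_{ji}=a_{ij}/\sqrt n$, where the $a_{ij}$, $i\le j$, are independent, real and centered, with variance one for $i<j$. Suppose $\sup_{n,i,j}\mE e^{b_0|a_{ij}|}<\infty$ for some $b_0>0$. Then $\xi(W)$ satisfies the LDP at speed $n$ with rate function $\zeta$. Moreover, (\ref{eq:main}) and the conclusion of Theorem \ref{thm:cond} hold for $W$.
\end{theorem}

\begin{proof}
We have $\mE e^{ta_{ij}}\le e^{O(t^2)}$ for small $t$, so (\ref{eq:tight}) holds for large $n$. We use a multiplicative form of Lindeberg's replacement method (see \cite{Cha} for its use in spin glasses).

Let $W,W'$ both satisfy the hypotheses. Let $\cN\subset\cE_n$ be nonempty with at most $C^n$ elements, and write $\xi_\cN(W)=\max_{X\in\cN}\tr(WX)$. We claim that, for fixed $t\in\mR$ and $\delta,L>0$,
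\begin{equation}\label{eq:lind}
\mP(\xi_\cN(W)\ge t)\le e^{O(\sqrt n)}\big[\mP(\xi_\cN(W')\ge t-2\delta)+e^{-Ln}\big].
\end{equation}
Set $F=\frac1{\beta n}\log\sum_{X\in\cN}e^{\beta n\tr(WX)}$, with $\beta$ fixed so large that $0\le F-\xi_\cN\le\delta$. Let $f$ be smooth and nondecreasing, equal to $-L$ below $t-\delta$ and to $0$ above $t$. Put $H=e^{nf(F)}$.

The coefficient of a single variable $a=a_{ij}$ in $n\tr(WX)$ is at most $2/\sqrt n$ in absolute value. Hence $|\partial_a^l(nF)|=O(n^{-l/2})$ and $|\partial_a^lH|\le O(n^{-l/2})H$ for $l=1,2,3$. In particular, $H(a)\le H(0)e^{O(|a|/\sqrt n)}$. Uniformly in the other entries, Taylor's formula gives
$$\mE_aH=H(0)+\tfrac12H''(0)\,\mE a^2+O(n^{-3/2})H(0).$$
So replacing an off-diagonal entry of $W$ by that of $W'$ multiplies $\mE H$ by $1+O(n^{-3/2})$. Replacing a diagonal entry multiplies it by $1+O(n^{-1})$. Thus $\mE H(W)\le e^{O(\sqrt n)}\mE H(W')$, which implies (\ref{eq:lind}). With a nonincreasing $f$, the same argument compares the events $\{\xi_\cN(W)\le t\}$ and $\{\xi_\cN(W')\le t+2\delta\}$.

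Take $\cN=\cN_\epsilon$. Lemma \ref{lem:net} gives $0\le\xi-\xi_\cN\le\epsilon T$. By (\ref{eq:tight}), for small $\epsilon$ we have $\xi-\xi_\cN\le\delta$ outside an event of probability $e^{-Ln}$, in both ensembles. Apply the comparisons in both directions, with one ensemble being the GOE, and let $\delta\to0$ and $L\to\infty$. Since $\zeta$ is continuous, we obtain (\ref{eq:main}), as well as $\frac1n\log\mP(\xi(W)\le u)\to-\infty$ for $u<2$. The LDP follows.

Finally, (\ref{eq:lind}) and the continuity of $S_u$ extend Lemma \ref{lem:rdt} to $W$. The proof of Theorem \ref{thm:cond} then applies unchanged.
\end{proof}

For example, let $A$ be the adjacency matrix of an Erd\H os--R\'enyi graph with a fixed edge probability $\pi\in(0,1)$, and let $W=(A-\mE A)/\sqrt{n\pi(1-\pi)}$. The SDP test that reports community structure when $\xi(W)\ge u$, with $u>2$, has false alarm probability $e^{-n\zeta(u)+o(n)}$.

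\section{Conclusion}

We determined the speed-$n$ large deviations of the Max-Cut SDP for real Wigner matrices with a uniformly bounded exponential moment. Partially lifted RDT gives the exact rate, provided it is applied separately to each spectrum of the matrix variable. The result differs from the one for the spectral edge in three ways: the rate is universal over this class, it is not convex, and it starts with exponent $3/4$.

Two questions remain open here. One is the exact speed-$n^2$ rate of the lower tail for the GOE. The other is the rectangular counterpart, the Grothendieck SDP, for which the covariance difference in Lemma \ref{lem:rdt} is no longer a square.

\end{document}
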